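\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Constants for Coherent Classical Shadows of Mixed States\\
in the Geometric Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

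\begin{document}
\maketitle

\begin{abstract}
We consider classical shadows of a \(d\)-dimensional state of rank at most
\(r\), with arbitrary joint measurements, for observables of operator norm at
most one and centered squared Frobenius norm at most \(F\). Svetlichnyy
recently proved a rank-dependent lower bound for this task. We find its best
possible constant in the regime where its geometric term dominates. Fix the
failure probability \(\delta\). Put \(z=\Phi^{-1}(1-\delta/2)\) for one
observable, and \(z=\sqrt{2\log M}\) for \(M\to\infty\) observables. If
\(\eps\to0\), \(d\ge5F\) and \(z^2=o(\eps^2F\min\{r,F\})\), the optimal number
of copies for accuracy \(\eps\) is asymptotic to the solution \(T\) of
\[
 \eps^2T^2=z^2F\,\Lambda(r,T),\qquad
 \Lambda(r,T)=\begin{cases}r,&r\le\sqrt T,\\ 2\sqrt T-T/r,&r\ge\sqrt T.\end{cases}
\]
Without a rank promise this is \((2z^2F/\eps^2)^{2/3}\), where the factor
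\(2\) is the constant in Ulam's increasing subsequence problem.

The hard states have several spectral levels, which are correlated with the
observable with alternating signs. A commutator identity shows that, for
every measurement, each level acts asymptotically as a resolvent of a
Jucys--Murphy element. A signed combination of these resolvents isolates the
edge of the limiting Young diagram.
\end{abstract}

\tableofcontents

\section{Introduction}

Many tasks in quantum learning ask only for a few expectation values of an
unknown state. A classical shadow \cite{HKP20} is a measurement record from
which such values can be estimated, although the observables are named only
after the measurement. In the coherent model all copies may be measured
together, so a lower bound in this model applies to every way of producing a
shadow from copies of the state.

For states of rank at most \(r\), observables with Frobenius budget \(F\),
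and a list of moderate length \(M\), Svetlichnyy \cite{Sve26} proved that
constant confidence and small error \(\eps\) require
\begin{equation}\label{eq:old}
 T=\Omega\left(\min\left\{\frac{\sqrt{rF\log(2M)}}{\eps},
 \frac{(F\log(2M))^{2/3}}{\eps^{4/3}}\right\}+\frac{\log(2M)}{\eps^2}\right)
\end{equation}
copies. The minimum is called the \emph{geometric term}, and the last summand
the \emph{precision term}. The upper bounds of \cite{PSW25,PSTW25,PSTW26}
match \eqref{eq:old} up to constants, except for a factor
\((\log 2M)^{1/3}\) in the second branch of the minimum.

These results leave open whether the known estimators are the best ones.
Their variance contains a term \(F\,\E h(\lambda)/T^2\), where \(h(\lambda)\)
is the number of rows of the Young diagram found by Schur sampling. Each row
contributes the same noise, however short it is. One might hope to gain a
constant factor by discounting short rows, by accepting some bias, or by
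processing the observables nonlinearly.

We prove that no such gain is possible in the worst case. Our assumptions are
that the confidence is fixed, \(\eps\to0\), \(d\ge5F\), the geometric term
dominates, and either \(M=1\) or \(M\to\infty\). Under them, the optimal error
with \(T\) copies is that of Gaussian noise of variance
\begin{equation}\label{eq:sigma}
 \sigma^2:=\frac{F\Lambda(r,T)}{T^2},\qquad
 \Lambda(r,T):=\begin{cases}r,&r\le\sqrt T,\\
 2\sqrt T-T/r,&r\ge\sqrt T.\end{cases}
\end{equation}
This gives the leading constant of the sample complexity at every rank,
including the crossover between the two branches of \eqref{eq:old}. Under the
same assumptions it closes the gap \((\log 2M)^{1/3}\).

The main contribution is the lower bound. As in \cite{Sve26}, we plant a
correlation between the state and the query, and treat the source and the
query separately. The hard states of \cite{Sve26} have flat spectra, and the
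information in a measurement is bounded there through \(\sum_i\lambda_i^2\).
The sharp answer requires the smaller quantity \(T^2/h(\lambda)\). The two
agree only for rectangular diagrams, and typical diagrams are far from
rectangular once the rank reaches order \(\sqrt T\). In that range we use
different hard states.

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:main} states the
results, and Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:strategy} reduces the lower bound to three propositions, and
Section~\ref{sec:discussion} lists what remains open. The proofs follow, with
the matching protocol in Appendix~\ref{app:upper}.

\section{Notation}\label{sec:notation}

We write \(\Phi\) for the standard normal distribution function, and use
natural logarithms. A standard Gaussian in \(\Herm(f)\) has independent
\(N(0,1)\) coordinates in a Frobenius-orthonormal basis. The symbols \(o_P\)
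and \(O_P\) refer to convergence and boundedness in probability.

On \(n\) registers, \((p\,q)\) is a swap and \(X_p\) is the matrix \(X\) acting
on register \(p\). For \(1\le p\le n\) put \(J_p=\sum_{q\ne p}(p\,q)\), with
\(1\le q\le n\). With one extra register put \(J_0=\sum_{p=1}^n(0\,p)\). A
diagram \(\lambda\vdash n\) has first row \(\lambda_1\), height
\(h(\lambda)\) and Specht module \([\lambda]\). The content of a box is its
column index minus its row index. On the Schur block \(\lambda\), the
eigenvalues of \(J_p\) are contents of removable boxes, and those of \(J_0\)
are contents of addable boxes. On the same block,
\(\sum_p(vv^*)_p\preceq\lambda_1\) for every unit vector \(v\).

We use three published facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \cite{OW16} The Schur label of \(\rho^{\otimes n}\) has the law
of the RSK shape of a word of \(n\) independent letters drawn from the spectrum
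of \(\rho\). It satisfies \(\E\lambda_1\le n\|\rho\|_\op+O(\sqrt n)\). If the
spectrum of \(\rho\) majorizes that of \(\rho'\), the labels can be coupled so
that the label of \(\rho\) dominates that of \(\rho'\).

\item\label{F2} \cite{Ker93,Bia98} The \emph{transition measure} \(m_\lambda\)
puts mass \(\dim[\lambda+\square]/((n+1)\dim[\lambda])\) at the content of each
addable box. It is a probability measure on \([-h(\lambda),\infty)\) with mean
zero. If all permutations moving \(0\) are deleted from
\(\psi(J_0)\in\C[S_{n+1}]\), the remaining element acts on \([\lambda]\) as the
scalar \(\int\psi\,dm_\lambda\).

\item\label{F3} \cite{Bia01} Let \(0<\tau<\infty\), and suppose that
\(n^{(l-1)/2}\Tr\rho_n^l\to\tau^{1-l}\) for every \(l\ge1\). For the Schur
label of \(\rho_n^{\otimes n}\), the measure \(m_\lambda\) dilated by
\(n^{-1/2}\) converges weakly in probability to the centered
Marchenko--Pastur law \(m^\tau\) with \(R\)-transform \(g\mapsto g/(1-g/\tau)\).
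\end{enumerate}
The support of \(m^\tau\) is \([\tau^{-1}-2,\tau^{-1}+2]\), together with an
atom at \(-\tau\) when \(\tau<1\). Its leftmost point is therefore
\(-\Lambda(\tau,1)\). We set \(\Lambda(\infty,1)=2\).

\section{Setup and main results}\label{sec:main}

We work in the model of \cite{Sve26}. Let \(\Obs_d(F)\) consist of the
Hermitian \(d\times d\) matrices with \(\|O\|_\op\le1\) and
\(\|O-\frac{\Tr O}{d}I\|_F^2\le F\).

\begin{definition}[Coherent classical shadows]
A \(T\)-copy protocol applies a POVM to \(\rho^{\otimes T}\). It is then given
\(O_1,\dots,O_M\in\Obs_d(F)\) and computes estimates
\(\widehat o_1,\dots,\widehat o_M\) from the outcome and the list. Its success
probability at accuracy \(\eps\) is the infimum of
\[
 \Pr\Big[\max_i|\widehat o_i-\Tr(O_i\rho)|\le\eps\Big]
\]
over all lists and all states of rank at most \(r\). Let \(P_T^*(\eps)\) be the
supremum of this quantity over protocols. Let \(T^*\) be the least \(T\) for
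which some protocol has success probability at least \(1-\delta\).
\end{definition}

All limits are taken along an arbitrary sequence of parameters with
\(1\le r\le d\).

\begin{theorem}[Sharp sample complexity]\label{thm:main}
Fix \(0<\delta<1\). Suppose that either \(M=1\) and
\(z=\Phi^{-1}(1-\delta/2)\), or \(M\to\infty\) and \(z=\sqrt{2\log M}\). Assume
\[
 d\ge5F,\qquad \eps\to0,\qquad z^2=o\big(\eps^2F\min\{r,F\}\big).
\]
Then \(T^*=(1+o(1))T_0\), where \(T_0\) is the positive solution of
\(\eps^2T_0^2=z^2F\Lambda(r,T_0)\).
\end{theorem}

The last assumption says exactly that the geometric term of \eqref{eq:old}
dominates the precision term. Table~\ref{tab} gives \(T_0\) in each range of
ranks. In particular, for \(r=d\) and \(M\to\infty\) the theorem gives
\(T^*\sim(4F\log M/\eps^2)^{2/3}\), whatever the fixed value of \(\delta\).

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
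\begin{tabular}{lll}
\toprule
Rank & Lower bound of \cite{Sve26} & \(T^*\), up to a factor \(1+o(1)\)\\
\midrule
\(r\le r_c\) & \(\Omega(z\sqrt{rF}/\eps)\) & \(z\sqrt{rF}/\eps\)\\
\(r\ge r_c\) & \(\Omega((z^2F/\eps^2)^{2/3})\) &
 root of \(\eps^2T^2=z^2F(2\sqrt T-T/r)\)\\
\(r/r_c\to\infty\), e.g.\ \(r=d\) & \(\Omega((z^2F/\eps^2)^{2/3})\) &
 \((2z^2F/\eps^2)^{2/3}\)\\
\bottomrule
\end{tabular}
\caption{Sample complexity under the assumptions of Theorem~\ref{thm:main},
with \(r_c=(z^2F/\eps^2)^{1/3}\). The middle column assumes
\(\delta\le1/3\).}\label{tab}
\end{table}

We deduce Theorem~\ref{thm:main} from a statement about a given number of
copies.

\begin{theorem}[Optimal success probability]\label{thm:fixedT}
Let \(\sigma\) be as in \eqref{eq:sigma}, and assume
\begin{equation}\label{eq:regime}
 d\ge5F,\qquad \sigma^2\log(2M)\to0,\qquad T\sigma^2\to\infty .
\end{equation}
\begin{enumerate}[label=(\roman*)]
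\item If \(M=1\), then \(P_T^*(x\sigma)\to2\Phi(x)-1\) for every fixed \(x>0\).
\item If \(M\to\infty\), then \(P_T^*(x\sigma\sqrt{2\log M})\) tends to \(0\)
for fixed \(0<x<1\), and to \(1\) for fixed \(x>1\).
\end{enumerate}
\end{theorem}

\begin{corollary}[Mean squared error]\label{cor:mse}
Assume \eqref{eq:regime} with \(M=1\). Among all \(T\)-copy protocols, the least
worst-case mean squared error is \((1+o(1))\sigma^2\). It is attained
asymptotically by the debiased Keyl estimator \cite{PSW25} and by the
quasi-purification estimator \cite{PSTW25}.
\end{corollary}

\section{Related work}\label{sec:related}

\paragraph{Classical shadows.}
Joint measurements for shadows were studied for pure states by Grier, Pashayan
and Schaeffer \cite{GPS24}, and for mixed states in
\cite{GLM24,PSW25,PSTW25,PSTW26}. The closest work to ours is \cite{Sve26}. We
take from it the planted game, the use of correlated Hermitian Gaussians, and
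the division into source and query estimates. Its theorem is nonasymptotic and
also covers vanishing \(\delta\), so our results do not subsume it.

Our upper bound is a short variation on known arguments. The measurement is
random purification followed by Hayashi's measurement \cite{PSTW25}, written
in Gaussian form; see also \cite{NZ26}. Its moment generating function was
studied in \cite{PSTW26}. We only lower the purification rank to just above the
typical height of the diagram.

\paragraph{Quantum state estimation.}
Sharp constants are known in fixed dimension through local asymptotic
normality \cite{KG09}. There the variance is of order \(1/T\), which is
negligible under \eqref{eq:regime}. Fisher information bounds for joint
measurements in growing dimension were used in \cite{KLMR26,NZ26} to find
tomography rates up to constants.

\paragraph{Random Young diagrams.}
Ulam's constant was determined by Logan and Shepp \cite{LS77} and by Vershik
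and Kerov \cite{VK77}. The limit shapes at rank of order \(\sqrt T\) are due to
Biane \cite{Bia01}. Lemma~\ref{lem:res}(a) is an operator form of Kerov's
relation between the transition and cotransition measures. The function
\(\Lambda\) is known from increasing subsequences of multiset permutations
\cite{Ger23}. Our bound on the height adapts the Cauchy--Schwarz argument of
\cite{VK85}.

\paragraph{Gaussian and minimax methods.}
The query estimate combines the rotation argument of Maurey and Pisier
\cite{Pis86} with isoperimetric inequalities. Averaging over a wide prior is
standard in local minimax theory \cite{vdV98}. The alternating weights are in
the spirit of moment-matching priors \cite{WY16}, and
Lemma~\ref{lem:exchange} is modeled on the loop equations of random matrix
theory.

\section{Proof Strategy and Main Reductions}\label{sec:strategy}

Assume \eqref{eq:regime} from now on. We write POVMs with countably many
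outcomes. For a general POVM, replace the effects by their densities with
respect to its trace measure.

\subsection{Parameter range reduction}

Passing to a subsequence, assume \(r/\sqrt T\to\tau_0\in[0,\infty]\). The hard
instances live on \(\C^f\subseteq\C^d\), where \(f=\lfloor5F\rfloor\). The state
is built from Gaussian columns, grouped into blocks \(j=0,\dots,s\). Block
\(j\) has \(R_j\) columns, a level \(u_j\) and a weight \(w_j\). We use one of
two \emph{designs}.
\begin{itemize}
\item \emph{Flat design}, if \(\tau_0=0\). Here \(s=0\), \(R_0=r\) and
\(u_0=w_0=1\).
\item \emph{Layered design}, if \(\tau_0>0\). Fix \(s\ge1\) and
\(\tau,\gamma>0\) with \(\tau+s\gamma<\tau_0\). Block \(0\) has
\(R_0=\lfloor\tau\sqrt T\rfloor\), \(u_0=1\) and \(w_0=0\). Each other block has
\(R_j=\lfloor\gamma\sqrt T\rfloor\) and fixed constants \(u_j\in(0,1)\),
\(w_j\in\R\), chosen in Section~\ref{sec:source}.
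\end{itemize}
In both cases \(\sum_jR_j\le r\) eventually. Implicit constants may depend on
the design, but never on the protocol. Put
\[
 R=R_0,\qquad \nu=\frac{T+T^{2/3}}{Rf},\qquad
 \bar w=\frac{\sum_jR_ju_jw_j}{\sum_jR_ju_j}.
\]
Since \(R\asymp\Lambda(r,T)\le2\sqrt T\), assumption \eqref{eq:regime} gives
\begin{equation}\label{eq:scales}
 T\to\infty,\quad R=O(\sqrt T),\quad \sqrt T=o(f),\quad \nu\to0,\quad
 (Rf)^{-1/2}\asymp\nu\sigma .
\end{equation}

The planted parameter has dimension \(D\). We take \(D=1\) if \(M=1\), and
\(D=\lceil C_0\log M\rceil\) otherwise, for a constant \(C_0\) chosen below. Let
\(\eta=(\sigma^2D)^{1/4}\), so that \(\eta\to0\) and \(\sigma\sqrt D=o(\eta)\).
Each design will come with a number \(B\asymp T/\sqrt R\), and will have
\(\bar w\) converging to a positive constant. Set
\begin{equation}\label{eq:L}
 L=\frac{\eta B}{\sqrt f}\asymp\frac\eta\sigma,\qquad
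 \sigma_*=\frac{\sqrt F\,\bar w}{B}\asymp\sigma .
\end{equation}

\subsection{The planted-shift game}

Fix a smooth bounded function \(\varphi\) with bounded derivative and
\(\varphi(x)=x\) on \([-3,3]\). For \(Z\in\Herm(f)\) define
\[
 A_j=\nu u_j\big(I+\eta w_j\varphi(Z/\sqrt f)\big),\qquad
 \Sigma_j=A_j(I-A_j)^{-1}.
\]
Far enough along the sequence these matrices are positive definite for all
\(Z\).

\begin{definition}[The planted-shift game]
Fix unit vectors \(v_1,\dots,v_M\in\R^D\). Given \(\theta\in\R^D\), let
\(\omega=(\omega_0,\dots,\omega_D)\) be the unit vector in the direction
\((1,\theta/L)\).
\begin{enumerate}[label=(\roman*)]
\item The dealer draws independent standard Gaussians
\(H_0,\dots,H_D\in\Herm(f)\) and forms \(Z=\sum_{a=0}^D\omega_aH_a\).
\item The dealer draws a matrix \(G\) with independent centered complex Gaussian
columns, those of block \(j\) having covariance \(\Sigma_j\). Let
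\(\rho=GG^*/\|G\|_F^2\), and let \(n\) be Poisson with mean \(\|G\|_F^2\).
\item The player receives \(\rho^{\otimes n}\). If \(n\ge T\), the player
permutes the copies at random and applies the protocol's POVM to the first
\(T\). The record \(y\) consists of \(n\), the outcome, and any random seed
used later by the estimator.
\item The dealer reveals \(H_1,\dots,H_D\). The query \(O_i\) is the point of
\[
 \mathcal C=\{O\in\Herm(f):\|O\|_\op\le1,\ \|O\|_F^2\le F\}\subseteq\Obs_d(F)
\]
nearest in Frobenius norm to \(\frac{\sqrt F}{f}\sum_{a=1}^Dv_{ia}H_a\).
\end{enumerate}
\end{definition}

Call \((y,H_1,\dots,H_D)\) the \emph{data}, and let \(p_y(Z)\) be the
probability of \(y\) given \(Z\). The matrix \(Z\) is a standard Gaussian for
every \(\theta\), so the law of \((Z,y)\) does not depend on \(\theta\).

The first estimate says that the queries measure \(\theta\).

\begin{proposition}[The planted answer]\label{prop:signal}
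Uniformly for \(|\theta|=O(\sqrt D)\), we have \(\Pr[n\ge T]\to1\) and
\[
 \max_i\big|\Tr(O_i\rho)/\sigma_*-v_i\cdot\theta\big|=o_P(\sqrt D).
\]
\end{proposition}

\subsection{The source-side bound}

The second estimate limits how quickly the likelihood of a record can vary with
\(Z\). The constant \(\Lambda\) enters here.

\begin{proposition}[Source-side gradient bound]\label{prop:source}
For every \(\kappa>0\) there are a design and a choice of
\(B\asymp T/\sqrt R\) such that \(\bar w\) has a positive limit,
\(\lim\sigma_*/\sigma>1-\kappa\), and, uniformly over protocols,
\begin{equation}\label{eq:grad}
 \E\big(\|\nabla\log p_y(Z)\|_F-L\big)_+=o(L).
\end{equation}
\end{proposition}

In the layered design only the small blocks depend on \(Z\). No measurement can
see which column produced a copy. This symmetry lets us express the effect of
each small block through block \(0\), whose state is unitarily invariant. The
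weights \(w_j\) are then chosen so that, after rescaling and up to a small
error, the gradient lies between \(0\) and \(I\) and has trace close to
\(\Lambda(r,T)\).

\subsection{The query-side bound}

The third estimate says that \(\theta\) is no easier to locate than the mean of
a standard Gaussian vector.

\begin{proposition}[Query-side bound]\label{prop:query}
Assume \eqref{eq:grad}.
\begin{enumerate}[label=(\roman*)]
\item Let \(D=1\), and let \(\theta\) be uniform on a fixed interval
\([-\Delta,\Delta]\). For every function \(\widehat\theta\) of the data and every
fixed \(x>0\),
\[
 \limsup\Pr[|\widehat\theta-\theta|<x]\le2\Phi(x)-1+x/\Delta .
\]
\item Let \(D\to\infty\) and \(\theta\sim N(0,\Delta^2I)\), and fix
\(x,\Delta>0\) with \(x(1+2/\Delta)<1\). If a closed set \(\mathcal S\) of
diameter at most \(2x\sqrt D\) is chosen from the data, then
\(\Pr[\theta\in\mathcal S]\to0\).
\end{enumerate}
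\end{proposition}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:fixedT}]
Achievability is proved in Appendix~\ref{app:upper}. For the converse, note that
conditionally on \((\rho,O_1,\dots,O_M,n)\) with \(n\ge T\), the game is a
legitimate run of the protocol. By Proposition~\ref{prop:signal}, it suffices
to bound the success probability in the game for a random \(\theta\).

For (i), take \(v_1=1\) and \(\widehat\theta=\widehat o_1/\sigma_*\). Outside an
event of probability \(o(1)\), accuracy \(x\sigma\) implies
\(|\widehat\theta-\theta|<x':=x/(1-\kappa)\). Hence
\begin{equation}\label{eq:tail}
 \liminf\Pr\big[n\ge T,\ |\widehat o_1-\Tr(O_1\rho)|>x\sigma\big]
 \ge2-2\Phi(x')-x'/\Delta .
\end{equation}
Let \(\Delta\to\infty\) and \(\kappa\to0\).

For (ii), we use the covering theorem of Wyner \cite{Wyn67}. For fixed
\(c\in(0,1)\), it provides \((1-c^2)^{-D/2+o(D)}\) unit vectors with
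\(\max_iv_i\cdot\theta\ge c|\theta|\) for all \(\theta\in\R^D\). Choose
\(\kappa\) with \(x<(1-\kappa)^2\), and put \(C_0=2(1-\kappa)^2/c^2\). For small
enough \(c\) the number of vectors is eventually at most \(M\), and we pad the
list by repetitions. We also have \(c\sqrt D\ge(1-\kappa)\sqrt{2\log M}\).

Fix \(x'\) with \(x/(1-\kappa)^2<x'<1\). Outside an event of probability
\(o(1)\), accuracy \(x\sigma\sqrt{2\log M}\) implies that \(\theta\) lies in
\[
 \mathcal S=\big\{\theta':\max_i|\widehat o_i/\sigma_*-v_i\cdot\theta'|
 \le x'c\sqrt D\big\}.
\]
This set has diameter at most \(2x'\sqrt D\).
Proposition~\ref{prop:query}(ii), with \(\Delta\) large, finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function \(\Lambda(r,T)/\sqrt T\) is nonincreasing in \(T\). So \(T_0\) is
unique, and \(\sigma\) decreases at least as fast as \(T^{-3/4}\). For
\(T\asymp T_0\) we have \(\sigma\asymp\eps/z\) and
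\[
 T\sigma^2\asymp
 \min\big\{(\eps^2rF/z^2)^{1/2},(\eps^2F^2/z^2)^{1/3}\big\}\to\infty,
\]
so \eqref{eq:regime} holds. At \(T=\lceil(1+\kappa)T_0\rceil\) we have
\(\eps\ge(1+\kappa)^{3/4}z\sigma\). At \(T=\lfloor(1-\kappa)T_0\rfloor\) we have
\(\eps\le(1-\kappa)^{3/4}z\sigma\). By Theorem~\ref{thm:fixedT},
\(P_T^*(\eps)\) is eventually above \(1-\delta\) in the first case and below it
in the second. Since \(P_T^*\) is nondecreasing in \(T\), the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mse}]
The prior in \eqref{eq:tail} does not depend on \(x\). Integrate the positive
part of its right side against \(2x\,dx\), apply Fatou's lemma, and let
\(\Delta\to\infty\) and \(\kappa\to0\). This gives the lower bound.

Both named estimators are unbiased. By \cite[Theorem~1.4]{PSW25} and
\cite[Theorem~1.9]{PSTW25}, their variance on an observable \(O\) is at most
\(2\Tr(\rho O^2)/T+\Tr(O^2)\,\E h(\lambda)/T^2\). Apply this to the traceless
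part of the query, and use Lemma~\ref{lem:height} and \(T\sigma^2\to\infty\).
\end{proof}

\section{Discussion}\label{sec:discussion}

Under the assumptions of Theorem~\ref{thm:main}, the geometric lower bound
admits no further improvement at leading order. Several neighboring regimes
remain open.

The assumption \(\eps\to0\) makes room for the weights \(w_j\), which are large
and nearly cancel. We do not know the constant at fixed \(\eps\). The
assumption \(d\ge5F\) lets a Gaussian query use the whole Frobenius budget
while keeping operator norm at most one. For \(F>d/5\) the upper bound still
holds, but we obtain the lower bound only with \(d/5\) in place of \(F\). We
also do not determine the constant for fixed \(M\ge2\), or for
\(\delta\to0\) at a prescribed rate.

\section{AI use disclosure}

This manuscript, including its proofs, was written by an AI system (Claude).

\section{Concentration of the planted answer}

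\begin{proof}[Proof of Proposition~\ref{prop:signal}]
Put \(\tilde Z=Z/\sqrt f\). With probability tending to one
\(\|\tilde Z\|_\op<3\), and we work on this event. Also
\(\Tr\tilde Z=O_P(1)\) and \(\Tr\tilde Z^2=(1+o_P(1))f\).

Given \(Z\), the count \(n\) has variance \(O(T)\) and mean at least
\(R\Tr A_0=T+T^{2/3}+O_P(T/f)\). Since \(T/f=o(\sqrt T)\), Chebyshev's
inequality gives \(\Pr[n\ge T]\to1\).

In operator norm,
\[
 \Sigma_j=\frac{\nu u_j}{1-\nu u_j}I+\nu\eta u_jw_j\tilde Z+O(\nu^2\eta).
\]
So, given \(Z\), the variable \(\Tr(G^*\tilde ZG)\) has mean
\((1+o_P(1))\nu\eta f\sum_jR_ju_jw_j+O_P(\nu R)\) and standard deviation
\(O(\nu\sqrt{Rf})\). Both \(\nu R\) and \(\nu\sqrt{Rf}\) are \(o(\nu\eta Rf)\),
by \eqref{eq:scales}. Moreover \(\|G\|_F^2=(1+o_P(1))\nu f\sum_jR_ju_j\) and
\(\|G\|_\op^2=O_P(\nu f)\). Therefore
\begin{equation}\label{eq:overlap}
 \Tr(\tilde Z\rho)=(1+o_P(1))\eta\bar w,\qquad \|\rho\|_F=O_P(R^{-1/2}).
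\end{equation}

Each matrix \(H^{(i)}=\sum_{a\ge1}v_{ia}H_a\) is a standard Gaussian. Since
\(2\sqrt{F/f}\to2/\sqrt5<1\), the matrix \(\sqrt FH^{(i)}/f\) lies in
\(\mathcal C\) with probability tending to \(1/2\). By Gaussian concentration and
a union bound, all \(M\) of these matrices are within \(O_P(\sqrt{FD}/f)\) of
\(\mathcal C\).

Now write \(H^{(i)}=(\sum_{a\ge1}v_{ia}\omega_a)Z+W_i\). The \(W_i\) are centered
Gaussians with covariance at most the identity, and are independent of
\((Z,G)\). So \(\max_i|\Tr(W_i\rho)|=O_P(\sqrt D\,\|\rho\|_F)\). Together, the
projection onto \(\mathcal C\) and the term \(W_i\) change \(\Tr(O_i\rho)\) by
\(O_P(\sqrt{D/(Rf)})=o_P(\sigma\sqrt D)\), uniformly in \(i\).

Finally \(|\theta|/L\to0\). By \eqref{eq:L} and \eqref{eq:overlap}, the remaining
term equals
\[
 (1+o_P(1))\sqrt{F/f}\;\frac{v_i\cdot\theta}{L}\;\eta\bar w
 =(1+o_P(1))\,\sigma_*\,v_i\cdot\theta,
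\]
with the same factor \(1+o_P(1)\) for all \(i\).
\end{proof}

\section{The source-side gradient bound}\label{sec:source}

We first write the gradient in terms of one-body matrices, which settles the
flat design. We then introduce a family of resolvent operators on block \(0\),
show that each small block reproduces one of them, and choose the weights.

\subsection{Bosonic form of the likelihood}

Regard \(G\) as a vector in \(\C^f\otimes\C^{R_0+\dots+R_s}\). We call the two
factors the \emph{system} and the \emph{column} register. Put
\(A=\bigoplus_jA_j\otimes I_{R_j}\). Gaussian integration, given \(Z\), yields
\[
 \Gamma:=\bigoplus_{n\ge0}\frac1{n!}\,
 \E\big[e^{-\|G\|_F^2}|G\rangle\langle G|^{\otimes n}\big]
 =\prod_j\det(I-A_j)^{R_j}\bigoplus_{n\ge0}A^{\otimes n}\big|_{\mathrm{Sym}^n}.
\]
This is a thermal state on bosonic Fock space, and it is a product over the
blocks. The player holds its system registers.

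The effect \(E_y\) lives in one \(n\)-particle sector, acts only on the system
registers, and commutes with their permutations. It therefore preserves the
symmetric subspace, and \(p_y=\Tr(E_y\Gamma)\). Define
\[
 \Omega=\Gamma^{1/2}E_y\Gamma^{1/2}/p_y,\qquad \av Q=\Tr(\Omega Q).
\]
Then \(\Omega\) is a state. The average of \(\av Q\) over \(y\), given \(Z\), is
\(\E_\Gamma Q:=\Tr(\Gamma Q)\).

Let \(a_{i\alpha}\) be the annihilation operator with system index \(i\) and
column \(\alpha\). For an \(f\times f\) matrix \(X\), set
\[
 \widehat X^{(j)}=\sum_{\alpha\in\text{block }j}\ \sum_{i,l}
 X_{il}\,a_{i\alpha}^*a_{l\alpha},\qquad \Tr(\mu_jX)=\av{\widehat X^{(j)}}.
\]
The second equation defines \(\mu_j\succeq0\). Block \(j\) has its own particle
number \(n_j\) and its own Schur label \(\lambda^{(j)}\), taken with respect to
the system registers. We treat both as observables. Then
\(\Tr\mu_j=\av{n_j}\) and \(\|\mu_j\|_\op\le\av{\lambda_1^{(j)}}\).

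Let \(G_j\) denote the columns of block \(j\). Under \(\Gamma\), the label
\(\lambda^{(j)}\) arises by Schur sampling a Poisson\((\|G_j\|_F^2)\) number of
copies of \(G_jG_j^*/\|G_j\|_F^2\). By \ref{F1} and \(R_j=o(f)\), uniformly in
\(Z\),
\begin{equation}\label{eq:row}
 \E_\Gamma\lambda_1^{(j)}\le\E\|G_j\|_\op^2+O(\sqrt T)
 \le(1+o(1))\frac TR+O(\sqrt T).
\end{equation}
By Cauchy--Schwarz, \(\E[\|\mu_j\|_F\mid Z]=O(T/\sqrt R)\).

\begin{lemma}\label{lem:grad}
For \(B\asymp T/\sqrt R\), the bound \eqref{eq:grad} follows from
\begin{equation}\label{eq:target}
 \E\Big(\Big\|\sum_jw_j\mu_j\Big\|_F-B\Big)_+=o(B).
\end{equation}
\end{lemma}

\begin{proof}
Differentiate in a direction \(W\in\Herm(f)\), and put
\(Y_j=A_j^{-1/2}(\partial_WA_j)A_j^{-1/2}\). The formula for \(\Gamma\) gives
\[
 \partial_W\Gamma=\Gamma^{1/2}\sum_j\big(\widehat{Y_j}^{(j)}
 -R_j\Tr(\Sigma_jY_j)\big)\Gamma^{1/2},\qquad
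 \partial_W\log p_y=\sum_j\Tr\big((\mu_j-R_j\Sigma_j)Y_j\big).
\]
We have \(Y_j=\eta w_j\mathcal L_j(W)/\sqrt f\), where the linear map
\(\mathcal L_j\) has norm \(O(1)\) with respect to the Frobenius norm. On the
event \(\|Z\|_\op<3\sqrt f\), whose probability tends to one,
\(\mathcal L_j\) is within \(O(\eta)\) of the identity. Also
\(\|R_j\Sigma_j\|_F=O(T/\sqrt f)=o(B)\). Using
\(\E[\|\mu_j\|_F\mid Z]=O(B)\), we conclude that
\[
 \E\Big\|\nabla\log p_y-\frac\eta{\sqrt f}\sum_jw_j\mu_j\Big\|_F=o(L).\qedhere
\]
\end{proof}

From now on \(\lambda\) denotes \(\lambda^{(0)}\).

\begin{proof}[Proof of Proposition~\ref{prop:source} when \(\tau_0=0\)]
Take \(B=T/\sqrt r\), so that \(\bar w=1\) and eventually \(\sigma_*=\sigma\).
Since \(n_0\le r\lambda_1\), we have
\(\|\mu_0\|_F\le\sqrt r\,\av{\lambda_1}\). By \eqref{eq:row} and
\(\sqrt T=o(T/r)\),
\[
 \E_\Gamma|\lambda_1-T/r|\le\E_\Gamma(\lambda_1-n_0/r)+\E_\Gamma|n_0-T|/r
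 =o(T/r).
\]
This proves \eqref{eq:target}.
\end{proof}

\subsection{Resolvent operators}

For the rest of this section the design is layered. The indices
\(\alpha,\alpha'\) run over block \(0\), whose state does not depend on \(Z\).
Note that \(h(\lambda)\le R\).

Let \(\mathbf J\) be the \(R\times R\) matrix of operators
\(\mathbf J_{\alpha\alpha'}=\sum_ia_{i\alpha'}^*a_{i\alpha}\). It is the operator
\(J_0\) of the column registers, so \(\mathbf J\succeq-R\). For real
\(k\ge2R\) let \(K=(k+\mathbf J)^{-1}\), so that \(0\preceq K\preceq1/R\).
Define
\[
 N_{il}=\sum_{\alpha,\alpha'}a_{i\alpha}^*K_{\alpha\alpha'}a_{l\alpha'},\qquad
 \cN_k(X)=\sum_{i,l}X_{il}N_{il},\qquad
 g_k=\int\frac{dm_\lambda(c)}{k+c}.
\]

\begin{lemma}\label{lem:res}
The operator \(\cN_k(X)\) preserves each Schur block of block \(0\), and the
following hold.
\begin{enumerate}[label=(\alph*)]
\item With \(J_0\) formed from the system registers,
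\[
 \cN_k(X)=\Tr X-g_k^{-1}\Tr_0\big[X_0(k+J_0)^{-1}\big],\qquad
 \cN_k(I)=k-g_k^{-1}.
\]
\item For unit vectors \(v\) we have \(0\preceq\cN_k(vv^*)\preceq1\). Also
\(\cN_k(I)\preceq R\).
\item With \(t=1-(k-R)g_k\in[0,1]\),
\[
 \sum_{\alpha,\alpha'}K_{\alpha\alpha'}a_{l\alpha'}a_{i\alpha}^*
 =t\,\delta_{il}+(1-t)N_{il}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On the sector with \(n\) particles, \(\cN_k(X)\) is the compression to the
symmetric subspace of \(\sum_p(k+J_p^{\rm col})^{-1}X_p\). The operators
\(J_p^{\rm col}\) and \(J_p\) commute and agree on symmetric vectors. Hence
\(\cN_k(X)=\sum_p(k+J_p)^{-1}X_p\). This commutes with the system permutations,
so it preserves the Schur blocks.

Put \(\Theta=\sum_p(k+J_p)^{-1}(0\,p)\), so that
\(\cN_k(X)=\Tr_0[X_0\Theta]\). From \((0\,p)J_0=1+J_p(0\,p)\) we get
\(\Theta(k+J_0)=J_0+\cN_k(I)\). Equivalently,
\[
 1-\Theta=(k-\cN_k(I))(k+J_0)^{-1}.
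\]
For \(k>n\) this is an identity in \(\C[S_{n+1}]\). Every permutation in
\(\Theta\) moves \(0\), so \ref{F2} gives \(1=(k-\cN_k(I))g_k\) on each Schur
block. Both sides are rational in \(k\), so the same holds for all
\(k\ge2R\). This proves (a).

Part (b) follows from (a), \(K\succeq0\), and \(0<g_k\le1/(k-R)\).

For (c), put \(t'=\sum_\alpha K_{\alpha\alpha}\). For columns
\(\beta,\beta'\) of block \(0\) we have
\([\mathbf J_{\beta\beta'},a_{i\alpha}^*]=\delta_{\beta\alpha}a_{i\beta'}^*\).
The identity \([K,a_{i\alpha}^*]=-K[\mathbf J,a_{i\alpha}^*]K\) then gives
\[
 \sum_\alpha K_{\alpha\alpha'}a_{i\alpha}^*
 =(1-t')\sum_\alpha a_{i\alpha}^*K_{\alpha\alpha'}.
\]
Together with \([a_{l\alpha'},a_{i\alpha}^*]=\delta_{il}\delta_{\alpha\alpha'}\),
this proves (c) with \(t'\) in place of \(t\).

It remains to identify \(t'\). Set \(l=i\) in that identity and sum over
\(i\). The left side becomes
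\(ft'+\sum_\alpha(K\mathbf J)_{\alpha\alpha}=ft'+R-kt'\). Thus
\(R-kt'=(1-t')\cN_k(I)\), and (a) gives \(t'=t\).
\end{proof}

Define the matrix \(\mathsf n_k\) by \(\Tr(\mathsf n_kX)=\av{\cN_k(X)}\). By (b),
\(\|\mathsf n_k\|_F\le\sqrt R\). More generally, for a bounded real function
\(\psi\) of \(\lambda\),
\begin{equation}\label{eq:weighted}
 |\av{\psi\,\cN_k(X)}|\le\sqrt R\,\av{|\psi|}\,\|X\|_F .
\end{equation}
Indeed, for \(\psi\ge0\) the matrix representing this functional is positive
semidefinite, with norm at most \(\av\psi\) and trace at most \(R\av\psi\). In
general, split \(\psi\) into its positive and negative parts.

Under \(\Gamma\) we have \(n_0/T\to1\) in probability. Since \(R=o(f)\), the
nonzero eigenvalues of \(G_0G_0^*/\|G_0\|_F^2\) are uniformly
\((1+o_P(1))/R\). Thus \ref{F3} applies. Writing \(\widehat m_\lambda\) for
\(m_\lambda\) dilated by \(T^{-1/2}\), we obtain
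\begin{equation}\label{eq:shape}
 \widehat m_\lambda\to m^\tau\quad\text{weakly, in probability under }\Gamma .
\end{equation}
All these measures are supported in \([-\tau,\infty)\).

For \(q\in[2\tau,3\tau]\) define
\[
 g(q)=\int\frac{dm^\tau(c)}{q+c},\qquad u(q)=(q-\tau)g(q)\in(0,1).
\]
The \(R\)-transform of \(m^\tau\) gives \(q-1/g=\tau g/(\tau+g)\), where
\(g=g(q)\). Hence
\begin{equation}\label{eq:MP}
 1-u(q)=\frac{\tau^2g(q)}{\tau+g(q)}=\tau\Big(q-\frac1{g(q)}\Big).
\end{equation}

\subsection{Exchanging a small block for a resolvent}

\begin{lemma}[Exchange]\label{lem:exchange}
Let \(j\ge1\) and \(q\in[2\tau,3\tau]\). If block \(j\) has level
\(u_j=u=u(q)\), then for \(k=q\sqrt T\),
\[
 \E\big\|(1-u)\mu_j-uR_j\mathsf n_k\big\|_F=o(T^{3/4}).
\]
\end{lemma}

\begin{proof}
We condition on \(Z\); all estimates are uniform in it. Put
\(S=(A_j/\nu)^{1/2}=\sqrt u\,I+O(\eta)\). Fix a column \(\beta\) of block
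\(j\), and write \(b_m=a_{m\beta}\). For a matrix \(Y\) let
\(U_\alpha(Y)=\sum_{i,m}Y_{im}a_{i\alpha}^*b_m\).

\paragraph{An exact identity.}
The operator \(U_\alpha(I)\) acts only on column registers, so it commutes with
\(E_y\). Since \(A_0=\nu I\), we also have
\(\Gamma^{\pm1/2}U_\alpha(I)\Gamma^{\mp1/2}=U_\alpha(S^{\mp1})\). It follows that
\(U_\alpha(S^{-1})\Omega=\Omega\,U_\alpha(S)\). So for every
number-preserving operator \(P\),
\begin{equation}\label{eq:ward}
 \av{P\,U_\alpha(S^{-1})}=\av{U_\alpha(S)\,P}.
\end{equation}

For an arbitrary complex matrix \(X\), define
\[
 P_\alpha=\sum_{p,l,\alpha'}X_{pl}\,b_p^*K_{\alpha\alpha'}a_{l\alpha'},\qquad
 Q_\beta(X,Y)=\sum_{i,m,p,l}Y_{im}X_{pl}\,b_p^*b_mN_{il}.
\]
The relation \([b_m,b_p^*]=\delta_{mp}\) and Lemma~\ref{lem:res}(c) give,
respectively,
\begin{align*}
 \sum_\alpha U_\alpha(Y)P_\alpha&=\cN_k(YX)+Q_\beta(X,Y),\\
 \sum_\alpha P_\alpha U_\alpha(Y)
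 &=t\sum_{p,m}(XY)_{pm}b_p^*b_m+(1-t)Q_\beta(X,Y).
\end{align*}
Insert these into \eqref{eq:ward}, replace \(X\) by \(XS\), and sum over
\(\beta\). With \(Q=\sum_\beta Q_\beta\) and \(\psi=t-(1-u)\), the result is
\begin{multline}\label{eq:loop}
 (1-u)\Tr(\mu_jX)-R_j\Tr(S\mathsf n_kSX)\\
 =-\av{\psi\widehat X^{(j)}}+\av{Q(XS,S-uS^{-1})}+\av{\psi\,Q(XS,S^{-1})}.
\end{multline}

On the left, \(R_j\|S\mathsf n_kS-u\mathsf n_k\|_F=O(\eta T^{3/4})\). It remains
to show that each term on the right, maximized over \(\|X\|_F\le1\), has
expectation \(o(T^{3/4})\). By \eqref{eq:shape}, the bounded function \(\psi\)
tends to zero in probability. Since \(\E_\Gamma(n_0+n_j)^2=O(T^2)\),
\begin{equation}\label{eq:psi}
 \E_\Gamma[\psi^2(n_0+n_j)]=o(T).
\end{equation}

\paragraph{The one-body error.}
By Cauchy--Schwarz,
\[
 |\av{\psi\widehat X^{(j)}}|^2\le\av{\psi^2n_j}\Tr(\mu_jX^*X)
 \le\av{\psi^2n_j}\av{\lambda_1^{(j)}}\|X\|_F^2 .
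\]
Take square roots and average over \(y\). By \eqref{eq:row} and \eqref{eq:psi},
the result is \(o(T^{3/4})\).

\paragraph{The two-body errors.}
Put \(\mathcal B_{pm}=\sum_{\beta\in\text{block }j}a_{p\beta}^*a_{m\beta}\) and
\(C_{p\alpha}^*=\sum_{i,m}Y_{im}a_{i\alpha}^*\mathcal B_{pm}\). Then
\[
 Q(X,Y)=\sum_{p,\alpha}C_{p\alpha}^*\sum_{l,\alpha'}
 K_{\alpha\alpha'}X_{pl}a_{l\alpha'}.
\]
Let \(\phi\) be either \(1\) or \(\psi\). Cauchy--Schwarz and
\(\|K\|_\op\le1/R\) give
\[
 |\av{\phi\,Q(X,Y)}|^2\le
 \Big\langle\phi\sum_{p,\alpha}C_{p\alpha}^*C_{p\alpha}\,\phi\Big\rangle\,
 \frac{\av{\lambda_1}}{R^2}\,\|X\|_F^2 .
\]

Work in an eigenbasis of \(\Sigma_j\), with eigenvalues
\(\varsigma_m=O(\nu)\). Wick's rule for the thermal state gives
\[
 \sum_p\E_\Gamma[\mathcal B_{pm}\mathcal B_{pm'}^*]
 =\delta_{mm'}\big(R_j^2\varsigma_m^2+R_j(1+\varsigma_m)\Tr\Sigma_j\big)
 =\delta_{mm'}\,O(T).
\]
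The blocks are independent under \(\Gamma\). Averaging over block \(j\) first,
we find
\[
 \E_\Gamma\Big[\phi\sum_{p,\alpha}C_{p\alpha}^*C_{p\alpha}\,\phi\Big]
 \le O(T)\,\|Y\|_\op^2\,\E_\Gamma[\phi^2n_0].
\]
Since \(R\asymp\sqrt T\) and \(\E_\Gamma\lambda_1=O(\sqrt T)\), this yields
\[
 \E\sup_{\|X\|_F\le1}|\av{\phi\,Q(X,Y)}|
 \le O(T^{1/4})\,\|Y\|_\op\,\big(\E_\Gamma[\phi^2n_0]\big)^{1/2}.
\]
The second term of \eqref{eq:loop} has \(\phi=1\) and \(\|Y\|_\op=O(\eta)\). The
third has \(\phi=\psi\) and \(\|Y\|_\op=O(1)\). Both are \(o(T^{3/4})\).
\end{proof}

\subsection{Choice of the weights}

\begin{proof}[Proof of Proposition~\ref{prop:source} when \(\tau_0>0\)]
Choose distinct \(q_1,\dots,q_s\in[2\tau,3\tau]\), and expand
\[
 \chi(c):=\prod_{j=1}^s\frac1{q_j+c}=\sum_{j=1}^s\frac{e_j}{q_j+c}.
\]
The function \(\chi\) is positive, decreasing and convex on \([-\tau,\infty)\).
For a probability measure \(m\) of mean zero on this interval, put
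\[
 c_j(m)=\frac{e_j\int(q_j+c)^{-1}dm}{\int\chi\,dm},\qquad
 \Lambda_s(m)=-\frac{\int c\,\chi(c)\,dm}{\int\chi\,dm}.
\]
Jensen's inequality gives \(\int\chi\,dm\ge\chi(0)\). So these functions of \(m\)
are bounded and weakly continuous. Directly from the definitions,
\begin{equation}\label{eq:sums}
 \sum_jc_j(m)=1,\qquad
 \sum_jc_j(m)\Big(q_j-\frac1{\int(q_j+c)^{-1}dm}\Big)=\Lambda_s(m).
\end{equation}

Write \(c_j=c_j(m^\tau)\) and \(\Lambda_s=\Lambda_s(m^\tau)\). For
\(-\tau\le c<c'\) we have
\(\chi(c')/\chi(c)\le((3\tau+c)/(3\tau+c'))^s\). So as \(s\to\infty\), the
normalized measure \(\chi\,dm^\tau\) concentrates at the leftmost point of the
support, and
\begin{equation}\label{eq:edge}
 \Lambda_s\longrightarrow\Lambda(\tau,1).
\end{equation}
Fix \(s\) with \(\Lambda_s>0\), and complete the design by setting
\[
 u_j=u(q_j),\qquad w_j=c_j\frac{1-u_j}{u_j},\qquad
 B=R_1\big(\Lambda_s\sqrt T\big)^{1/2}.
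\]

\paragraph{An operator between \(0\) and \(1\).}
Let \(k_j=q_j\sqrt T\) and \(\cN_*=\sum_jc_j(\widehat m_\lambda)\cN_{k_j}\). We
claim that for every unit vector \(v\),
\begin{equation}\label{eq:extremal}
 0\preceq\cN_*(vv^*)\preceq1,\qquad
 \cN_*(I)=\sqrt T\,\Lambda_s(\widehat m_\lambda).
\end{equation}
Work on one Schur block. The value of \(\cN_*(I)\) follows from
Lemma~\ref{lem:res}(a) and \eqref{eq:sums}. The same two statements give
\[
 \cN_*(vv^*)=1-\frac{\Tr_0[(vv^*)_0\,\chi(J_0/\sqrt T)]}
 {\int\chi\,d\widehat m_\lambda}\preceq1 .
\]
For the lower bound, observe that for every \(x\ge-\tau\),
\[
 \sum_j\frac{c_j(\widehat m_\lambda)}{q_j+x}
 =\frac1{\int\chi\,d\widehat m_\lambda}
 \int\frac{\chi(c)-\chi(x)}{x-c}\,d\widehat m_\lambda(c)\ge0,
\]
where the quotient means \(-\chi'(x)\) at \(c=x\). On the chosen block,
\(\cN_*\) is therefore given by the formula for \(\cN_k\) with \(K\) replaced by
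a nonnegative function of \(\mathbf J\). This proves \eqref{eq:extremal}.

\paragraph{The gradient.}
Define \(\mathsf n_*\) by \(\Tr(\mathsf n_*X)=\av{\cN_*(X)}\). By
\eqref{eq:extremal}, \(0\preceq\mathsf n_*\preceq I\), and so
\[
 \|\mathsf n_*\|_F^2\le\Tr\mathsf n_*=\sqrt T\,\av{\Lambda_s(\widehat m_\lambda)}.
\]
By \eqref{eq:shape} and bounded convergence,
\(\E|\av{\Lambda_s(\widehat m_\lambda)}-\Lambda_s|\to0\). By \eqref{eq:shape} and
\eqref{eq:weighted},
\(\E\|\mathsf n_*-\sum_jc_j\mathsf n_{k_j}\|_F=o(T^{1/4})\).
Lemma~\ref{lem:exchange} now gives
\[
 \E\Big\|\sum_jw_j\mu_j-R_1\mathsf n_*\Big\|_F=o(T^{3/4}).
\]
These estimates prove \eqref{eq:target}, and hence \eqref{eq:grad}.

\paragraph{The signal.}
By \eqref{eq:MP} and \eqref{eq:sums},
\(\sum_{j\ge1}u_jw_j=\sum_jc_j(1-u_j)=\tau\Lambda_s\). Therefore
\[
 \bar w\to\frac{\gamma\tau\Lambda_s}{\tau+\gamma\sum_{j\ge1}u_j}>0,\qquad
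 \frac{\sigma_*^2}{\sigma^2}\to
 \Big(\frac{\tau}{\tau+\gamma\sum_{j\ge1}u_j}\Big)^2
 \frac{\Lambda_s}{\Lambda(\tau_0,1)}.
\]
First choose \(\tau<\tau_0\) with \(\Lambda(\tau,1)\) close to
\(\Lambda(\tau_0,1)\). Then choose \(s\) large, using \eqref{eq:edge}. Finally
choose \(\gamma\) small. This makes the last limit exceed \((1-\kappa)^2\).
\end{proof}

\section{The query-side bounds}

We prove Proposition~\ref{prop:query}. Relative to counting measure for \(y\)
and Gaussian measure for \(H_1,\dots,H_D\), the data have density
\(\E_{H_0}\,p_y(Z)\). The logarithmic gradient of this density in \(\theta\) is
\(\E_\theta[\xi\mid\text{data}]\), where
\[
 \xi_b=\Tr\Big(\nabla\log p_y(Z)\,\sum_{a=0}^D(\partial_b\omega_a)H_a\Big),
 \qquad 1\le b\le D.
\]
The vectors \(\partial_b\omega\) are orthogonal to \(\omega\). So the Gaussian
matrices in this formula are independent of \((Z,y)\). Moreover,
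\(\theta\mapsto\omega\) is \(1/L\)-Lipschitz. Thus, given \((Z,y)\), the vector
\(\xi\) is a centered Gaussian with covariance at most \(V^2I\), where
\begin{equation}\label{eq:V}
 V=\|\nabla\log p_y(Z)\|_F/L,\qquad e:=\E(V-1)_+\to0 .
\end{equation}
In particular \(\E_\theta|\xi|\) is bounded uniformly in \(\theta\), which
justifies the differentiations below.

\subsection{A single observable}

Put \(P_a(\theta)=\Pr_\theta[\widehat\theta\le a]\). Then
\(P_a'(\theta)=\E_\theta[\xi\mathbf 1\{\widehat\theta\le a\}]\) for almost every
\(\theta\). Let \(\mathcal I=\Phi'\circ\Phi^{-1}\). This function is concave, at
most one, and symmetric about \(1/2\).

The integral of a standard normal variable over an event of probability \(p\)
has absolute value at most \(\mathcal I(p)\). Apply this conditionally on
\((Z,y)\), and then use \eqref{eq:V} and Jensen's inequality. We get
\[
 |P_a'|\le\mathcal I(P_a)+e .
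\]
Suppose that \(P_a\) changes by \(\zeta\) over an interval of length \(2x\).
Then \(\int dp/(\mathcal I(p)+e)\le2x\) over some subinterval of \([0,1]\) of
length \(\zeta\). This integral is smallest when the subinterval is centered at
\(1/2\). Since \((\Phi^{-1})'=1/\mathcal I\) and \(e\to0\), it follows that
\(\zeta\le2\Phi(x)-1+o(1)\), uniformly in \(a\) and in the interval.

We may assume \(x\le\Delta\). Changing variables separately in the two terms,
\begin{align*}
 \Pr[|\widehat\theta-\theta|<x]
 &\le\frac1{2\Delta}\int_{-\Delta}^{\Delta}
 \big(P_{\theta+x}(\theta)-P_{\theta-x}(\theta)\big)\,d\theta\\
 &\le\frac1{2\Delta}\int_{-\Delta+x}^{\Delta-x}
 \big(P_a(a-x)-P_a(a+x)\big)\,da+\frac x\Delta .
\end{align*}
This proves Proposition~\ref{prop:query}(i).\qed

\subsection{The multiple-observable extension}

Put \(b=1+2/\Delta\), and fix \(x<x_1<x_2<1/b\). Let \(\pi\) be the posterior
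density of \(\theta\) given the data. Then
\(\nabla\log\pi=\E_\theta[\xi\mid\text{data}]-\theta/\Delta^2\).

By \eqref{eq:V} and concentration of Gaussian norms,
\(\E(|\xi|-\sqrt D)_+=o(\sqrt D)\). Likewise
\(\E(|\theta|-2\Delta\sqrt D)_+=o(\sqrt D)\). Jensen's inequality therefore
shows that
\[
 e_\pi:=\frac1{\sqrt D}\int\big(|\nabla\log\pi|-b\sqrt D\big)_+\,\pi\,d\theta
 \qquad\text{satisfies}\qquad \E e_\pi\to0 .
\]

Let \(1/\ell_i\) be the volume of a ball of radius \(x_i\sqrt D\), for
\(i=1,2\). Since \(\int_0^\infty\vol\{\pi>\ell\}\,d\ell=1\), there is a level
\(\ell\in[\ell_2,\ell_1]\) with
\[
 \ell\vol\{\pi>\ell\}\le\frac1{\log(\ell_1/\ell_2)}=\frac1{D\log(x_2/x_1)}.
\]
Every superlevel set at or above this level has volume at most \(1/\ell_2\). By
the Euclidean isoperimetric inequality, its perimeter is at least
\(\sqrt D/x_2\) times its volume. With \(P=\int_{\{\pi>\ell\}}\pi\), the coarea
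formula gives
\[
 P-O(1/D)\le\int(\pi-\ell)_+
 \le\frac{x_2}{\sqrt D}\int_{\{\pi>\ell\}}|\nabla\pi|\le x_2(bP+e_\pi).
\]
Since \(x_2b<1\), we conclude that \(P=O(e_\pi+1/D)\).

By the isodiametric inequality, \(\mathcal S\) has at most the volume of a ball
of radius \(x\sqrt D\). Hence
\[
 \int_{\mathcal S}\pi\le P+\ell_1\vol\mathcal S\le O(e_\pi+1/D)+(x/x_1)^D .
\]
Averaging over the data proves Proposition~\ref{prop:query}(ii).\qed

\appendix
\section{The matching protocol}\label{app:upper}

\begin{lemma}\label{lem:height}
If \(\rho\) has rank at most \(r\), the Schur label of \(\rho^{\otimes T}\)
satisfies \(h(\lambda)\le r\) and
\[
 \operatorname{Var}h(\lambda)\le\E h(\lambda)\le\Lambda(r,T)+1 .
\]
\end{lemma}

\begin{proof}
By \ref{F1}, the height is the length of the longest strictly decreasing
subsequence of a random word on \(r\) letters. So it is at most \(r\), and the
variance bound is the Efron--Stein bound for configuration functions
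\cite[Chapter~3]{BLM13}. By the coupling in \ref{F1}, it suffices to bound the
mean when the letters are uniform.

Let \(\mathsf P_n\) be the law of the shape after \(n\) uniform letters, and let
\(h_n\) be its mean height. Let \(\lambda^+\) be \(\lambda\) with one new row of
length one. The probability of seeing \(\lambda\) at time \(n\) and
\(\lambda^+\) at time \(n+1\) is \(\dim[\lambda]\,s_{\lambda^+}(1^r)/r^{n+1}\).
The content formula states that
\(s_\lambda(1^r)=\frac{\dim[\lambda]}{n!}\prod_{\square\in\lambda}(r+c(\square))\).
So this probability equals
\[
 \Big(\mathsf P_n(\lambda)\,\mathsf P_{n+1}(\lambda^+)\,
 \frac{1-h(\lambda)/r}{n+1}\Big)^{1/2}.
\]
Summing over \(\lambda\) and using Cauchy--Schwarz, we obtain
\(h_{n+1}-h_n\le\sqrt{(1-h_n/r)/(n+1)}\).

If \(n\ge1\) and \(h_n\ge\Lambda(r,n)\), this increment is at most
\((n^{-1/2}-r^{-1})_+\le\Lambda(r,n)-\Lambda(r,n-1)\). Every increment is at most
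one. Sum from the last \(n\le T\) with \(h_n\le\Lambda(r,n)\).
\end{proof}

Write \(\Lambda=\Lambda(r,T)\), and put
\(k=\min\{r,\lceil\Lambda+\Lambda^{2/3}\rceil\}\). Let \(\Pi\) project onto the
Schur blocks of height at most \(k\). Either \(k=r=\Lambda\), or
\(\Lambda\ge\sqrt T\). So under \eqref{eq:regime} we have \(k\sim\Lambda\), and
Lemma~\ref{lem:height} gives \(\Tr(\Pi\rho^{\otimes T})\to1\) uniformly in
\(\rho\).

Let \(G\) now be a \(d\times k\) matrix of independent standard complex
Gaussians. The operator \(\mathsf Z=\E(GG^*)^{\otimes T}\) acts on the block
\(\lambda\) as \(\prod_{\square\in\lambda}(k+c(\square))\), so its support
projection is \(\Pi\). The protocol measures the POVM that has a failure outcome
\(I-\Pi\) and density \(\Pi\mathsf Z^{-1}(GG^*)^{\otimes T}\) with respect to the
Gaussian law of \(G\).

By subtracting a known multiple of the identity, we may assume that each query
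is traceless, with \(\|O\|_\op\le2\) and \(\Tr O^2\le F\). The estimate is
\(\widehat o=\Tr(OGG^*)/T\). Put
\[
 \Xi=\frac{T}{\sqrt{kF}}\big(\widehat o-\Tr(O\rho)\big),\qquad
 \text{noting that}\quad \frac{\sqrt{kF}}{T}\sim\sigma .
\]

For complex \(\zeta\) with \(|\zeta|\le1/8\), Gaussian integration gives
\begin{equation}\label{eq:mgf}
 \E\big[e^{\zeta T\widehat o};\ \text{no failure}\big]
 =\det(I-\zeta O)^{-k}\,
 \Tr\big[\Pi\rho^{\otimes T}\big((I-\zeta O)^{-1}\big)^{\otimes T}\big].
\end{equation}
If \(\Pi\) is removed, the right side becomes
\[
 \exp\Big(\zeta T\Tr(O\rho)+\tfrac12k\zeta^2\Tr O^2
 +O\big(kF|\zeta|^3+T|\zeta|^2\big)\Big).
\]
By \eqref{eq:regime}, \(T=o(kF)\) and \(\log(2M)=o(kF)\).

\paragraph{One observable.}
For imaginary \(\zeta\) the matrix \((I-\zeta O)^{-1}\) is a contraction. So
removing \(\Pi\) changes \eqref{eq:mgf} by \(o(1)\). Taking
\(\zeta=ia/\sqrt{kF}\) for fixed real \(a\), we get
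\[
 \E[e^{ia\Xi};\ \text{no failure}]=e^{-a^2\Tr O^2/(2F)}+o(1).
\]
Along any sequence of states and queries, every subsequential limit of \(\Xi\)
is thus a centered normal variable of variance at most one. This proves
achievability in Theorem~\ref{thm:fixedT}(i).

\paragraph{Many observables.}
For real \(\zeta\), removing \(\Pi\) can only increase \eqref{eq:mgf}. Take
\(\zeta=\pm x\sqrt{2\log M/(kF)}\), which tends to zero. Markov's inequality
gives
\[
 \Pr\big[|\Xi|>x\sqrt{2\log M},\ \text{no failure}\big]\le2M^{-x^2+o(1)}.
\]
The failure outcome is common to all queries and has probability \(o(1)\). For
\(x>1\), a union bound over the list proves achievability in
Theorem~\ref{thm:fixedT}(ii).

\begin{thebibliography}{99}\small

\bibitem{HKP20} H.-Y. Huang, R. Kueng and J. Preskill. Predicting many
properties of a quantum system from very few measurements. \emph{Nature Physics}
16, 2020.

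\bibitem{Sve26} P. Svetlichnyy. Optimal lower bound on the sample complexity of
coherent classical shadows for mixed states. arXiv:2610.18031, 2026.

\bibitem{PSW25} A. Pelecanos, J. Spilecki and J. Wright. The debiased Keyl's
algorithm: a new unbiased estimator for full state tomography.
arXiv:2510.07788, 2025.

\bibitem{PSTW25} A. Pelecanos, J. Spilecki, E. Tang and J. Wright. Mixed state
tomography reduces to pure state tomography. arXiv:2511.15806, 2025.

\bibitem{PSTW26} A. Pelecanos, J. Spilecki, E. Tang and J. Wright. Preprint on
the Keyl--Werner algorithm, 2026. Proposition~4.7, as described in
\cite{Sve26}.

\bibitem{OW16} R. O'Donnell and J. Wright. Efficient quantum tomography.
\emph{STOC}, 2016.

\bibitem{Ker93} S. Kerov. Transition probabilities for continual Young diagrams
and the Markov moment problem. \emph{Funct. Anal. Appl.} 27, 1993.

\bibitem{Bia98} P. Biane. Representations of symmetric groups and free
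probability. \emph{Adv. Math.} 138, 1998.

\bibitem{Bia01} P. Biane. Approximate factorization and concentration for
characters of symmetric groups. \emph{Int. Math. Res. Notices}, 2001.

\bibitem{GPS24} D. Grier, H. Pashayan and L. Schaeffer. Sample-optimal classical
shadows for pure states. \emph{Quantum} 8, 2024.

\bibitem{GLM24} D. Grier, S. Liu and G. Mahajan. Improved classical shadows from
local symmetries in the Schur basis. Preprint, 2024.

\bibitem{NZ26} A. Nayak and X. Zhou. Optimal low-rank quantum state tomography
with bounded-sample joint measurements. arXiv:2609.10514, 2026.

\bibitem{KG09} J. Kahn and M. Gu\c t\u a. Local asymptotic normality for finite
dimensional quantum systems. \emph{Comm. Math. Phys.} 289, 2009.

\bibitem{KLMR26} U. Keskin, J. Luo, M. Majid and M. Radzihovsky. Tight lower
bounds for state tomography with limited entanglement. arXiv:2609.05718, 2026.

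\bibitem{LS77} B. Logan and L. Shepp. A variational problem for random Young
tableaux. \emph{Adv. Math.} 26, 1977.

\bibitem{VK77} A. Vershik and S. Kerov. Asymptotics of the Plancherel measure of
the symmetric group and the limiting form of Young tableaux. \emph{Soviet Math.
Dokl.} 18, 1977.

\bibitem{Ger23} L. Gerin. The Ulam--Hammersley problem for multiset
permutations. Preprint, 2023.

\bibitem{VK85} A. Vershik and S. Kerov. Asymptotics of the largest and the
typical dimensions of irreducible representations of a symmetric group.
\emph{Funct. Anal. Appl.} 19, 1985.

\bibitem{Pis86} G. Pisier. Probabilistic methods in the geometry of Banach
spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 1986.

\bibitem{vdV98} A. van der Vaart. \emph{Asymptotic Statistics}. Cambridge
University Press, 1998.

\bibitem{WY16} Y. Wu and P. Yang. Minimax rates of entropy estimation on large
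alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}
62, 2016.

\bibitem{Wyn67} A. Wyner. Random packings and coverings of the unit
\(n\)-sphere. \emph{Bell System Tech. J.} 46, 1967.

\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.

\end{thebibliography}
\end{document}
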